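\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\tH}{\widetilde H}
\newcommand{\tX}{\widetilde X}
\newcommand{\tY}{\widetilde Y}
\newcommand{\bY}{\overline Y_n}
\newcommand{\hb}{\widehat\beta_m}
\newcommand{\cb}{\check\beta}
\newcommand{\hg}{\widehat g}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{How many parameters can an unmatched sample be worth\\ in binary regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study binary regression in fixed dimension $p\ge2$, given $m$ matched pairs and $n$ unpaired covariates and responses. Balabdaoui and Chen showed that, for $n$ proportional to $m$, their semi-supervised estimator improves on the matched maximum likelihood estimator in at most one direction. We determine how much more can be gained by any estimator and any unmatched population. Risks are averaged over regression vectors in $[1,2]^p$, and the matched model has bounded covariates with a density and a smooth, strictly bi-log-concave link. If the unmatched covariate distribution may depend on the sample sizes $n\ge m$, the best mean squared error has the exact order $n^{-1/p}\min\{1,\log(en/m)/m\}^{1-1/p}$. The logistic link attains this order, and no monotone link does better. If the population is fixed and $n=\lfloor m^\gamma\rfloor$, we measure its worth by the number of parameters that it removes from the asymptotic excess log-loss. Over all populations satisfying the assumptions of Balabdaoui and Chen, the supremum of the worth is $1$ for $1<\gamma\le2$ and $\min(\gamma,p)$ for $\gamma>2$. The larger values come from small perturbations of the logistic link, at regression vectors where the first-order gain is zero. With the logistic or probit link itself, a fixed population of this class is never worth more than one parameter.
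\end{abstract}

\section{Introduction}

Suppose that we observe $m$ pairs from the model $\mathbb P(Y=1\mid X)=H(\beta^\top X)$. A second population has the same regression vector, a link $\tH$ and a covariate $\tX$. From it we observe $n$ covariates and, independently, $n$ responses. These unmatched data depend on $\beta$ only through the number
\[
g(\beta)=\E\,\tH(\beta^\top\tX).
\]
Balabdaoui and Chen \cite{BC} introduced this model, following their work on linear regression \cite{BClin}, and analyzed a semi-supervised maximum likelihood estimator (SSLEMLE) when $m/n\to\lambda\in(0,1)$. Its asymptotic covariance differs from that of the matched MLE by a matrix of rank at most one, determined by $\nabla g(\beta)$. The difference vanishes when $\nabla g(\beta)=0$. The same rank restriction appears in the theory of regular estimation with an external summary statistic \cite{IL,Hu}. For related results with a much larger auxiliary sample in exponential families, see \cite{Chen}.

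It is tempting to conclude that one proportion can replace at most one of the $p$ parameters. However, the framework of \cite{BC} leaves the link and the covariate distribution of the second population almost unrestricted. We ask what the best such population can deliver.

Several ideas from other fields enter the answer. A message can carry the fine digits of a quantity while side information supplies the coarse ones \cite{WZ}. Wetterwald, Shayevitz and Wigger \cite{WSW} used this principle for a scalar parameter and a freely chosen noiseless quantizer, and found the minimax risk up to a logarithmic factor. Kolmogorov \cite{Kol} separated small cubes by sums of univariate functions. Alberti et al.\ \cite[Theorem III.2]{Alb} constructed a smooth function that is injective on a planar set of positive area, and showed that analytic functions cannot do this. See \cite{KNU} for recovery from few adaptive continuous measurements. Finally, our lower bounds for fixed populations adapt the information argument of Rissanen \cite{Ris} and of Barron and Hengartner \cite{BH}. In the present problem the message is a single binomial count, and the encoder $g$ has to be a mixture of monotone ridge functions. These constraints determine the rates and thresholds below, which to our knowledge are new.

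\paragraph{Our contributions.} Throughout, $p\ge2$ is fixed, the matched model satisfies Assumption (M) below, and risks are averaged over $\Theta=[1,2]^p$.

First, we let the law of $\tX$ depend on $m$ and $n\ge m$, and find the optimal mean squared error up to constants (Theorem \ref{th:rate}). For $m/n\to\lambda$ it is of order
\[
m^{-1}\lambda^{1/p}\{\log(e/\lambda)\}^{1-1/p}.
\]
Thus one unmatched logistic sample can improve all coordinates at once. The lower bound, including the power of the logarithm, holds for every monotone link and every covariate distribution.

Second, we fix the population and take $n=\lfloor m^\gamma\rfloor$. The normalized excess log-loss of the matched MLE tends to $p$. Under the assumptions of \cite{BC} on the unmatched population, the supremum of the possible reductions is $1$ for $1<\gamma\le2$, and it jumps to $\min(\gamma,p)$ for $\gamma>2$ (Theorem \ref{th:worth}). Requiring $s$ bounded derivatives of $g$ moves the jump to $\gamma=s$. For the logistic and probit links there is no jump.

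Third, we construct a population for which $\nabla g=0$ on a set of measure arbitrarily close to one, although on that set the unmatched data alone determine the entire regression vector (Theorem \ref{th:ex}).

\paragraph{Organization of the paper.} Section 2 gives the assumptions and the risk criteria. Section 3 treats populations adapted to the sample sizes, and Section 4 treats fixed populations. Section 5 discusses the scope of the results. Longer proofs are in the appendices.

\section{Preliminaries and assumptions}

Let $Z^m=(X_j,Y_j)_{j\le m}$ be the matched sample. The unmatched sample $U_n$ consists of $n$ copies of $\tX$ and $n$ Bernoulli$(g(\beta))$ variables $\tY_j$. All of these observations are independent. Put
\[
S_n=\sum_{j\le n}\tY_j,\qquad \bY=S_n/n,\qquad \hg(b)=\frac1n\sum_{j\le n}\tH(b^\top\tX_j).
\]
An estimator takes values in $\Theta$ and may use both links and both covariate distributions. In particular, $S_n$ is sufficient for $U_n$. We write $\Lambda$ for the logistic link and $|B|$ for Lebesgue measure. The positive constants $c,C$ may change from line to line and never depend on $m$ or $n$. We use the following assumptions.
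\begin{itemize}
\item (M): $H:\R\to(0,1)$ is a $C^2$ distribution function with $(\log H)''<0$ and $(\log(1-H))''<0$. The covariate $X$ is bounded and has a Lebesgue density.
\item (U): $\tH$ is a continuous, strictly increasing distribution function, and $\tH$ and $1-\tH$ are log-concave. The covariate $\tX$ has a Lebesgue density, and its support has non-empty interior. For every $R>0$, the variables $\log\tH(-R\norm\tX)$ and $\log(1-\tH(R\norm\tX))$ are square integrable.
\item (U$_s$), for an integer $s\ge2$: (U) holds, and $g$ has Lipschitz partial derivatives of order $s-1$ on $\Theta$.
\end{itemize}
Assumption (U) is what \cite{BC} requires of the unmatched population; their remaining condition, that $g$ is locally bounded away from $0$ and $1$, follows by continuity. Assumption (M) is stronger than their condition on the matched model. It covers the logistic and probit links with bounded covariates that have a density.

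Let $\hb$ be the matched MLE over $\Theta$, and let $\Sigma(\beta)$ be the Fisher information of one matched pair. The excess log-loss of $b$ on a new matched pair is
\[
D(\beta,b)=\E\,\mathrm{KL}\bigl(\mathrm{Bernoulli}(H(\beta^\top X))\,\big\|\,\mathrm{Bernoulli}(H(b^\top X))\bigr).
\]

\begin{lemma}\label{le:mle}
Under (M), $\Sigma$ is continuous and positive definite. Uniformly over $\beta,b\in\Theta$, we have $D(\beta,b)\asymp\norm{b-\beta}^2$, and $2D(\beta,b)\sim(b-\beta)^\top\Sigma(\beta)(b-\beta)$ as $\norm{b-\beta}\to0$. Moreover,
\begin{equation}\label{tail}
\mathbb P_\beta(\sqrt m\norm{\hb-\beta}>t)\le Ce^{-ct^2}\qquad(\beta\in\Theta,\ t>0),
\end{equation}
and $\sqrt m(\hb-\beta)\to_d\mathcal N(0,\Sigma(\beta)^{-1})$ at interior points.
\end{lemma}

\begin{lemma}\label{le:smooth}
Assumption (U) implies (U$_2$). If, in addition, $\tH$ is the logistic or the probit link, then $g=1/2$ at almost every point of $\Theta$ where $\nabla g=0$.
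\end{lemma}

Both lemmas are proved in Appendix \ref{ap:aux}. For an estimator $\cb$ and a Borel set $B\subseteq\Theta$, define
\[
R_m(\cb,\beta)=2m\,\E_\beta D(\beta,\cb),\qquad R_m^*(B)=\inf_{\cb}\int_BR_m(\cb,\beta)\,d\beta .
\]
By Lemma \ref{le:mle}, $R_m(\hb,\beta)$ is bounded and tends to $p$ at interior points. Each unknown parameter therefore costs one unit. For a fixed population and a sequence $n=n(m)$, we define the \emph{worth} of the unmatched sample as
\[
W=p-\limsup_{m\to\infty}R_m^*(\Theta)\in[0,p].
\]
For comparison, the covariance in \cite[Theorem 3]{BC} shows that the limit law of $2mD$ for the SSLEMLE has mean
\[
p-\frac{\tau(\tau+\kappa\lambda)}{(\tau+\lambda)^2}>p-1,
\]
where $\tau\ge0$ and $\kappa\in(0,1]$ are the quantities defined there.

\section{The gain from a population adapted to the sample sizes}

The count $S_n$ resolves $\vartheta=\arcsin\sqrt g$ to precision $n^{-1/2}$. The next lemma limits how fast $\vartheta$ can vary on average, however steep the link is.

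\begin{lemma}\label{le:osc}
Let $\tH:\R\to[0,1]$ be non-decreasing and let $\tX$ have any distribution. If $\Theta$ is divided into $J^p$ congruent cubes $Q$, then $\sum_Q\osc_Q\vartheta\le\pi p2^pJ^{p-1}$, where $\osc_Q=\sup_Q-\inf_Q$.
\end{lemma}

\begin{proof}
Partition $\R^p$ into its $2^p$ orthants $O$, assigning boundary points arbitrarily. Let $u_O(\beta)\in[0,1]$ be the square root of $\E[\tH(\beta^\top\tX)\mathbf 1_{\{\tX\in O\}}]$, and define $v_O$ likewise with $1-\tH$. Each of these functions is monotone in every coordinate, in directions determined by $O$. Its oscillation on a closed cube is therefore the difference of its values at two opposite corners. Along a diagonal chain of cubes these differences telescope to at most $1$, and there are at most $pJ^{p-1}$ chains. Now $\sqrt g$ and $\sqrt{1-g}$ are the Euclidean norms of $(u_O)_O$ and $(v_O)_O$. Comparing an arc with its chord gives $\osc_Q\vartheta\le\frac\pi2\sum_O(\osc_Qu_O+\osc_Qv_O)$.
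\end{proof}

\begin{theorem}\label{th:rate}
Suppose that (M) holds, and for $n\ge m\ge1$ put
\[
\rho_{m,n}=n^{-1/p}\min\Bigl\{1,\frac{\log(en/m)}m\Bigr\}^{1-1/p}.
\]
There are constants $c,C$, depending only on $p$ and the matched model, with the following properties.
\begin{itemize}
\item[(a)] For every non-decreasing $\tH:\R\to[0,1]$, every distribution of $\tX$ and every estimator,
\[
\int_\Theta\E_\beta\norm{\cb-\beta}^2\,d\beta\ge c\rho_{m,n}.
\]
\item[(b)] For $\tH=\Lambda$, there are a bounded $\tX$ satisfying (U), whose law depends on $m$ and $n$, and an estimator such that
\[
\int_\Theta\E_\beta\norm{\cb-\beta}^2\,d\beta\le C\rho_{m,n}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix \ref{ap:rate}. For (a), we use Lemma \ref{le:osc} to count the cells that the data can distinguish. For (b), large covariates turn the logistic link into a staircase in each ratio $\beta_i/\beta_p$. We superpose these staircases with geometrically decreasing heights.
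\end{proof}

\begin{rem}
The average over $\beta$ cannot be replaced by a supremum. If $g$ is continuous, every circle in $\Theta$ contains two antipodal points with the same value of $g$. Taking the radius of order $m^{-1/2}$ shows that the worst-case mean squared error is at least $c/m$ for every $n$.
\end{rem}

\section{The gain from a fixed population}

From now on the unmatched population does not change with $m$, and constants may depend on it.

\subsection{Lower bounds}

We write $I$ for mutual information.

\begin{lemma}\label{le:info}
Let $\beta$ be uniform on a Borel set $B\subseteq\Theta$ with $|B|>0$, and let $V$ be a measurable function of $\beta$. If $1\le m_0<m_1$ and $N\ge n(m)$ for all $m_0\le m<m_1$, then
\[
\frac1{2|B|}\sum_{m=m_0}^{m_1-1}\frac{R_m^*(B)}m\ge I(\beta;Z^{m_1}\mid V)-I(\beta;Z^{m_0}\mid V)-I(\beta;S_N\mid V).
\]
\end{lemma}

\begin{proof}
Give the estimator $U_N$ and $V$ in addition to $Z^m$. The posterior predictive law minimizes the expected log-loss, so $\E D(\beta,\cb)\ge I(\beta;Z_{m+1}\mid Z^m,U_N,V)$, where $Z_{m+1}$ is the next matched pair. By the chain rule, these lower bounds sum to
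\[
I(\beta;Z^{m_1},U_N\mid V)-I(\beta;Z^{m_0},U_N\mid V).
\]
The first term is at least $I(\beta;Z^{m_1}\mid V)$. The second is at most $I(\beta;Z^{m_0}\mid V)+I(\beta;S_N\mid V)$, by conditional independence given $\beta$ and sufficiency.
\end{proof}

\begin{prop}\label{pr:lower}
Suppose that (M) holds, and let $B\subseteq\Theta$ be a Borel set.
\begin{itemize}
\item[(a)] If $n=\lfloor m^\gamma\rfloor$ with $\gamma>0$, then $\limsup_mR_m^*(B)\ge(p-\gamma)|B|$ for every unmatched population.
\item[(b)] If (U$_s$) holds and $n(m)\le m^s$, then $\limsup_mR_m^*(B)\ge(p-1)|B|$.
\item[(c)] If (U) holds and $\tH$ is logistic or probit, the conclusion of (b) holds for every sequence $n(m)$.
\end{itemize}
\end{prop}

The proof is in Appendix \ref{ap:lower}. Since $B$ is arbitrary, the bounds also hold pointwise. For every sequence of estimators, $\limsup_mR_m(\cb,\beta)$ is at least $p-\gamma$, respectively $p-1$, for almost every $\beta$. Otherwise the risk would eventually stay below a smaller constant, uniformly on some set of positive measure.

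\subsection{Example with a vanishing gradient}\label{se:ex}

It is noted in \cite[Section 4.1.1]{BC} that a symmetric link and a symmetric covariate produce no gain. We keep the covariate symmetric and make the link slightly asymmetric, so that $g$ records selected binary digits of $\beta$. Fix $\varepsilon\in(0,1)$, integers $s\ge2$, $1\le k\le p$ and $1\le h\le q$, with $q$ a power of two, and a real number $\sigma$ such that
\begin{equation}\label{par}
\sigma>s,\qquad k(h+1)\le q\sigma .
\end{equation}

\emph{The digits.} For $t\in[1,2)$, cut the binary expansion of $t-1$ into stages $r=1,2,\dots$, where stage $r$ consists of $q$ words of $r$ bits each. Number all the words consecutively by $j=1,2,\dots$. The first $j$ words locate $t$ in a dyadic interval, whose length we call $\Delta_j$. Put
\[
\delta_r=\Delta_{qr}=2^{-qr(r+1)/2},\qquad\delta_0=1.
\]
The offset $u(t)=\lfloor q(t-1)\rfloor$ is determined by stage 1. Call word $j$ \emph{selected} if the residue of $j+u(t)$ modulo $q$ lies in $\{0,\dots,h-1\}$. Each stage has exactly $h$ selected words. Concatenating those of stage $r$ gives an integer $P_r(t)\in\{0,\dots,2^{rh}-1\}$, which is constant on dyadic intervals of length $\delta_r$. With $\eta_r=\varepsilon2^{-r}\delta_r/(2p)$, let
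\[
K=\{\beta\in\Theta:\ \operatorname{dist}(\beta_i,\delta_r\mathbb Z)\ge\eta_r\text{ for all }i\le p,\ r\ge1\}.
\]
This is a compact subset of the interior of $\Theta$, and $|K|\ge1-p\sum_r2\eta_r/\delta_r=1-\varepsilon$.

\emph{The link.} Enumerate the pairs $(r,i)$, $r\ge1$, $1\le i\le k$, by $l=k(r-1)+i$. In any formula involving $l$, the letters $r$ and $i$ refer to this pair. Set $a_0=1$ and $a_l=2^{-rq\sigma/k}a_{l-1}$, so that $a_{kr}=\delta_r^\sigma$. Let $\varphi_r$ be the convolution of $P_r\mathbf 1_{[1,2)}$ with a fixed smooth probability density, rescaled to have support $[-\eta_r/2,\eta_r/2]$. For a small $\alpha>0$, define
\[
\tH=\Lambda+\psi,\qquad\psi(t)=\alpha\sum_{l\ge1}2^la_l\,\varphi_r(4^lt).
\]

\emph{The covariate.} With probability $2^{-l}$, let $\xi$ be uniform on the ball with center $4^{-l}e_i$ and radius $4^{-l}\eta_r/(4\sqrt p)$, where $e_i$ is the $i$th unit vector. Let $\tX=\pm\xi$, with an independent fair sign.

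\begin{lemma}\label{le:code}
For small $\alpha$, we have $\norm\psi_{C^s}\le\varepsilon$, and $(\tH,\tX)$ satisfies (U$_s$) as well as the conditions of (M). The gradient of $g$ vanishes on $K$. If $\beta,b\in K$ and $|g(\beta)-g(b)|<\alpha\delta_r^\sigma/4$, then $P_{r'}(\beta_i)=P_{r'}(b_i)$ for all $r'\le r$ and $i\le k$.
\end{lemma}

\begin{prop}\label{pr:upper}
Suppose that (M) holds and $n=\lfloor m^\gamma\rfloor$ with $\gamma>\sigma$. For the population above there is a sequence of estimators with
\[
\limsup_m\int_\Theta R_m(\cb,\beta)\,d\beta\le p-\frac{k(h-2)}q+k\varepsilon .
\]
If $h=q$, then $R_m(\cb,\beta)$ tends to $p-k$ at every $\beta\in K$, and to $p$ at every other interior point of $\Theta$.
\end{prop}

Both results are proved in Appendix \ref{ap:ex}. The estimator is not told whether $\beta\in K$, and it uses the law of $\tX$ only through $\hg$. By Lemma \ref{le:code}, the matched and unmatched populations may be taken to be the same.

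\begin{theorem}\label{th:ex}
Let $s\ge2$, $1\le k\le p$, $\sigma>\max(s,k)$ and $\varepsilon\in(0,1)$. There are a population satisfying (U$_s$), with $\tX$ bounded and symmetric and $\norm{\tH-\Lambda}_{C^s}\le\varepsilon$, and a compact set $K\subset\Theta$ with $|K|\ge1-\varepsilon$, such that $\nabla g=0$ on $K$ and
\begin{equation}\label{holder}
\max_{i\le k}|\beta_i-b_i|^\sigma\le C|g(\beta)-g(b)|\qquad(\beta,b\in K).
\end{equation}
Under (M), with $n=\lfloor m^\gamma\rfloor$ and $\gamma>\sigma$, one sequence of estimators has limiting risk $p-k$ on $K$ and $p$ at all other interior points.
\end{theorem}

\begin{proof}
Carry out the construction with some $\sigma_0\in(\max(s,k),\sigma)$ in place of $\sigma$, and with $h=q$ large enough for (\ref{par}). All words are then selected. If $\delta_r<\max_{i\le k}|\beta_i-b_i|\le\delta_{r-1}$, some word in the first $r$ stages differs. Lemma \ref{le:code} gives $|g(\beta)-g(b)|\ge\alpha\delta_r^{\sigma_0}/4\ge c\delta_{r-1}^\sigma$, which proves (\ref{holder}). The last assertion is Proposition \ref{pr:upper}.
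\end{proof}

\begin{rem}
Take $s=2$, $k=p$ and any $\sigma>p$. It is shown in \cite[Appendix B]{BC} that $\sup_\Theta|\hg-g|=O_{\mathbb P}(n^{-1/2})$. By (\ref{holder}), minimizing $|\hg-\bY|$ over $K$ estimates every $\beta\in K$ at the rate $n^{-1/(2\sigma)}$, with no matched data. No population allows an exponent larger than $1/(2p)$ on a set of positive measure. Indeed, inequality (\ref{sht}) below gives $\int_\Theta\mathbb P_\beta(\norm{\cb-\beta}\le t)\,d\beta\le Ct^p\sqrt n$ for every estimator based on $U_n$.
\end{rem}

\subsection{The largest possible worth}

\begin{theorem}\label{th:worth}
Suppose that (M) holds and $n=\lfloor m^\gamma\rfloor$ with $\gamma>1$. For every integer $s\ge2$, the supremum of $W$ over the populations satisfying (U$_s$) is
\[
\sup W=\begin{cases}1,&1<\gamma\le s,\\ \min(\gamma,p),&\gamma>s.\end{cases}
\]
The case $s=2$ is the class of all populations satisfying (U). If $\tH$ is logistic or probit, the supremum over all $\tX$ satisfying (U) equals $1$ for every $\gamma>1$.
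\end{theorem}

\begin{proof}
The upper bounds on $W$ follow from Proposition \ref{pr:lower}, Lemma \ref{le:smooth} and $W\le p$.

Let $\gamma>s$. Apply Proposition \ref{pr:upper} with $k=p$, $\sigma\in(s,\gamma)$ and $h=\min\{q,\lfloor q\sigma/p\rfloor-1\}$, for large $q$. This gives $W\ge p(h-2)/q-p\varepsilon$. Now let $q\to\infty$, $\varepsilon\to0$ and $\sigma\to\gamma$.

It remains to attain $W=1$. Let $\tH$ be logistic or probit and let $\tX$ be uniform on $[1,2]^p$, so that every (U$_s$) holds. On $\Theta$, the coordinates of $\nabla\hg$ lie in a fixed compact subset of $(0,\infty)$, and the Hessian of $\hg$ is uniformly bounded. Project $\hb$, in the inner product given by $\Sigma(\hb)$, onto the hyperplane
\[
\{b:\ \hg(\hb)+\nabla\hg(\hb)^\top(b-\hb)=\bY\},
\]
and take the nearest point of $\Theta$. The distance from $\beta$ to this hyperplane is at most $C(|\bY-\hg(\beta)|+\norm{\hb-\beta}^2)$. Its $L^4$ norm is $O(n^{-1/2}+m^{-1})=o(m^{-1/2})$, uniformly in $\beta$. The normal vector converges in probability to $\nabla g(\beta)$. By Lemma \ref{le:mle}, $2mD(\beta,\cb)$ has uniformly bounded second moments and converges in law to $\chi^2_{p-1}$ at interior points. Hence the integrated risk tends to $p-1$.
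\end{proof}

\section{Conclusions, discussion and future work}

The one-direction gain in \cite{BC} is not a consequence of observing a single proportion. It can be exceeded in two ways, and we have found the limit of each.

A population adapted to the sample sizes spreads the information over all coordinates, already when $n$ is a large constant multiple of $m$. A fixed population must be useful at all scales simultaneously, and it can remove at most $\gamma=\log n/\log m$ parameters. The threshold $\gamma=2$ comes from bi-log-concavity and the moment conditions in (U). They force $g$ to vary by $o(1/m)$ within distance $m^{-1/2}$ of almost every critical point, and such a variation is invisible when $n\le m^2$. Neither mechanism contradicts \cite{BC}, where the population is fixed and $n$ is proportional to $m$.

Our examples are deliberately constructed. The one in Theorem \ref{th:rate} needs very large covariates, and the one in Theorem \ref{th:ex} needs exact knowledge of a non-analytic link. Proposition \ref{pr:lower}(c) shows that a fixed logistic or probit population satisfying (U) cannot be worth more than one parameter. It would be interesting to find the optimal rate in Theorem \ref{th:rate} under a prescribed bound on $\norm\tX$, or when $p$ grows with $m$.

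\appendix

\section{Proof of the optimal rate}\label{ap:rate}

In this appendix $\lambda=m/n\in(0,1]$, and constants depend only on $p$ and the matched model.

\begin{proof}[Proof of Theorem \ref{th:rate}(a)]
Consider $\beta,\beta'\in\Theta$ at distance $d$, with $|\vartheta(\beta)-\vartheta(\beta')|\le n^{-1/2}$. The Hellinger affinity of the two laws of $U_n$ is $\cos^n(\vartheta(\beta)-\vartheta(\beta'))\ge1/2$. By Jensen's inequality, that of the two laws of $Z^m$ is at least $\exp(-mD(\beta,\beta')/2)$. The overlap $\int\min(d\mathbb P_\beta,d\mathbb P_{\beta'})$ is at least half the squared affinity. Lemma \ref{le:mle} thus gives a constant $C_1$ such that
\begin{equation}\label{two}
\E_\beta\norm{\cb-\beta}^2+\E_{\beta'}\norm{\cb-\beta'}^2\ge\tfrac1{16}F(d),\qquad F(d)=d^2e^{-C_1md^2}.
\end{equation}
Define
\[
\ell_0^2=\min\Bigl\{1,\frac{\log(e/\lambda)}{C_1p^2m}\Bigr\},\qquad\ell=\frac1{\lceil1/\ell_0\rceil},\qquad w^2=\ell^2(n\ell^2)^{-1/p}.
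\]
Then $w^2\asymp\rho_{m,n}$ and $n\ell^2\ge c/\lambda$. In particular,
\begin{equation}\label{wb}
w^2\le C\ell^2\lambda^{1/p},\qquad mw^2\le C\lambda^{1/p}\log(e/\lambda)\le C.
\end{equation}
Divide $\Theta$ into cubes of side $\ell$, and subdivide each cube according to the value of $\lfloor\sqrt n\,\vartheta\rfloor$. By Lemma \ref{le:osc}, the number of resulting cells is at most
\[
\sum_Q(2+\sqrt n\osc_Q\vartheta)\le2\ell^{-p}+C\sqrt n\,\ell^{1-p}\le Cw^{-p}.
\]
Draw $\beta$ uniformly from $\Theta$, and then $\beta'$ uniformly from the cell containing $\beta$. Both points are uniform on $\Theta$. The expected reciprocal volume of the cell of $\beta$ equals the number of cells of positive volume. Hence
\[
\mathbb P(\norm{\beta-\beta'}<c_1w)\le C(c_1w)^pw^{-p}\le1/2
\]
for a small constant $c_1$. With probability at least $1/2$, the distance $d$ therefore lies in $[c_1w,\sqrt p\,\ell]$.

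The function $F$ first increases and then decreases, so its minimum on this interval is at an endpoint. By (\ref{wb}) and the choice of $\ell_0$,
\[
F(c_1w)\ge cw^2,\qquad F(\sqrt p\,\ell)\ge\ell^2(\lambda/e)^{1/p}\ge cw^2 .
\]
Averaging (\ref{two}) over $(\beta,\beta')$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}(b)]
Now put $\ell^2=\min\{p,C_0\log(e/\lambda)/m\}$. By (\ref{tail}), we can choose $C_0\ge1$ so that
\begin{equation}\label{out}
\E_\beta\bigl[\norm{\hb-\beta}^2\mathbf 1_{\{\norm{\hb-\beta}>\ell\}}\bigr]\le C/n.
\end{equation}
When $\ell^2=p$ the event is empty. Let $N=\lceil(n\ell^2)^{1/(2p)}/\ell\rceil$ and $\nu=N\ell$. Since $n\ell^2\ge1$ and $\ell\le\sqrt p$,
\begin{equation}\label{nu}
1\le\nu\asymp(n\ell^2)^{1/(2p)},\qquad\nu^{2p-2}/n\asymp N^{-2}\asymp\rho_{m,n}.
\end{equation}
Define
\[
f_i(\beta)=\frac1N\#\Bigl\{1\le j\le N:\frac{2j}N<\frac{\beta_i}{\beta_p}\Bigr\}\quad(i<p),\qquad f_p(\beta)=\Lambda(\beta_p).
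\]
Let $g_0=\sum_{i\le p}\theta_if_i$, where the weights $\theta_i$ are proportional to $(16\nu)^{-i}$ and sum to one. Then $\theta_p\ge(16\nu)^{1-p}/2$. We claim that, for $\beta,b\in\Theta$ with $\norm{\beta-b}\le2\ell$,
\begin{equation}\label{inv}
\norm{\beta-b}\le C\bigl(N^{-1}+|g_0(\beta)-g_0(b)|/\theta_p\bigr).
\end{equation}
Suppose first that $f_i(\beta)=f_i(b)$ for all $i<p$. Then $|\beta_i/\beta_p-b_i/b_p|\le2/N$ for these $i$, and $|g_0(\beta)-g_0(b)|\ge\theta_p\Lambda'(2)|\beta_p-b_p|$. This gives (\ref{inv}).

Otherwise, let $i<p$ be the first index with $f_i(\beta)\ne f_i(b)$. The ratios are $3$-Lipschitz on $\Theta$ and $1/N\le\ell$, so $|f_j(\beta)-f_j(b)|\le4\ell$ for every $j$. Also $\sum_{j>i}\theta_j\le\theta_i/(8\nu)$. Therefore
\[
|g_0(\beta)-g_0(b)|\ge\frac{\theta_i}N-\frac{4\ell\theta_i}{8\nu}=\frac{\theta_i}{2N}\ge8\ell\theta_p\ge4\theta_p\norm{\beta-b},
\]
and (\ref{inv}) follows again.

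We next realize $g_0$ approximately by a population. Take the point $T(e_i-(2j/N)e_p)$ with probability $\theta_i/N$, for $i<p$ and $1\le j\le N$, and the point $e_p$ with probability $\theta_p$. Obtain $\tX$ by adding an independent vector that is uniform on the centered ball of radius $1/T$. Then (U) holds with $\tH=\Lambda$. As $T\to\infty$, $g\to g_0$ outside finitely many hyperplanes. By bounded convergence, we may fix $T$ so that $\int_\Theta(g-g_0)^2\le1/n$. Consequently $\int_\Theta\E_\beta(\bY-g_0(\beta))^2\,d\beta\le2/n$.

Let $\cb$ minimize $|g_0(b)-\bY|$, to within $n^{-1/2}$, over $b\in\Theta$ with $\norm{b-\hb}\le\ell$. If $\norm{\hb-\beta}\le\ell$, then $\norm{\cb-\beta}\le2\ell$ and
\[
|g_0(\cb)-g_0(\beta)|\le2|\bY-g_0(\beta)|+n^{-1/2}.
\]
If not, then $\norm{\cb-\beta}\le2\norm{\hb-\beta}$. By (\ref{out}), (\ref{nu}) and (\ref{inv}), the integrated mean squared error is at most $C(N^{-2}+\nu^{2p-2}/n)\le C\rho_{m,n}$.
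\end{proof}

\section{Proof of the lower bounds for a fixed population}\label{ap:lower}

\begin{proof}[Proof of Proposition \ref{pr:lower}]
We may assume that $|B|>0$. Write $\Ent$ for differential entropy, and let $\beta$ be uniform on $B$. Let $\beta_A$ be a subvector of $d$ coordinates. The Gaussian maximum entropy bound and (\ref{tail}) give $\Ent(\beta_A-\widehat\beta_{m,A})\le C-\frac d2\log m$. Hence, for the variables $V$ used below,
\begin{equation}\label{ent}
I(\beta;Z^m\mid V)\ge\Ent(\beta_A\mid V)+\tfrac d2\log m-C.
\end{equation}

\emph{Part (a).} Stirling's formula yields
\begin{equation}\label{sht}
\sum_{j=0}^N\max_{x\in[0,1]}\binom Njx^j(1-x)^{N-j}\le2+C\sum_{j=1}^{N-1}\sqrt{\frac N{j(N-j)}}\le C\sqrt N .
\end{equation}
Normalizing the summands on the left gives a distribution whose divergence from every binomial law with $N$ trials is at most $\log(C\sqrt N)$. Thus $I(\beta;S_N)\le\frac12\log N+C$. Apply Lemma \ref{le:info} with constant $V$, $m_0=1$ and $N=\lfloor m_1^\gamma\rfloor$. Using (\ref{ent}) with $d=p$ and $I(\beta;Z^1)\le\log2$, we obtain
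\[
\sum_{m<m_1}R_m^*(B)/m\ge|B|\{(p-\gamma)\log m_1-C\}.
\]
Divide by $\log m_1$ and let $m_1\to\infty$.

\emph{Parts (b) and (c): a decomposition.} Call a Borel set \emph{regular} if it lies in a closed cube in $\Theta$ on which some $\partial_ig$ does not vanish. For a set $B$, put
\[
\omega_B(\delta)=\sup\{|g(\beta)-g(b)|:\beta,b\in B,\ \norm{\beta-b}\le\delta\}.
\]
Call $B$ \emph{flat} if $\omega_B(\delta)=o(\delta^s)$ in case (b), and if $g$ is constant on $B$ in case (c). Subsets of regular or flat sets keep that property.

We claim that, up to a null set, $\Theta$ is a countable union of regular and flat sets. The set $\{\nabla g\ne0\}$ is covered by regular sets, because $\nabla g$ is continuous. In case (c), Lemma \ref{le:smooth} handles the remainder. In case (b), recall that a Lipschitz function is differentiable, with derivative zero, at almost every point of its zero set \cite[Section 3.1]{EG}. Apply this successively to the partial derivatives of $g$ of orders $1,\dots,s-1$. At almost every point of $\{\nabla g=0\}$, all of them vanish and have derivative zero. Taylor's formula then gives $g(\beta+v)-g(\beta)=o(\norm v^s)$. By Egorov's theorem, this holds uniformly on subsets whose measures approach that of $\{\nabla g=0\}$. These subsets are flat, which proves the claim.

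\emph{A bound over a window of sample sizes.} Let $B$ be regular or flat, with $|B|>0$, and let $L\ge2$ be an integer. We show that
\begin{equation}\label{win}
\liminf_{m_0\to\infty}\sum_{m=m_0}^{Lm_0-1}\frac{R_m^*(B)}m\ge|B|\{(p-1)\log L-C_B\},
\end{equation}
where $C_B$ does not depend on $L$. Divide $\Theta$ into cubes of side $\delta=1/\lceil\sqrt{m_0}\rceil$, and let $Q$ be the cube containing $\beta$. Since $Q$ takes at most $\delta^{-p}$ values,
\[
\Ent(\beta\mid Q)\ge\log|B|+p\log\delta .
\]
Mutual information is at most the largest divergence between two of the conditional laws. So if $V$ determines $Q$, Lemma \ref{le:mle} gives $I(\beta;Z^{m_0}\mid V)\le Cm_0\delta^2\le C$. Put $N=\max_{m<Lm_0}n(m)$.

If $B$ is flat, take $V=Q$. As $g$ is bounded away from $0$ and $1$ on $\Theta$,
\[
I(\beta;S_N\mid V)\le CN\omega_B(\sqrt p\,\delta)^2.
\]
In case (c) this is zero. In case (b) it tends to zero for fixed $L$, since $N\le(Lm_0)^s$. By (\ref{ent}), $I(\beta;Z^{Lm_0}\mid V)\ge\frac p2\log L-C_B$. Lemma \ref{le:info} gives (\ref{win}).

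If $B$ is regular, take $V=(Q,g(\beta))$, so that $I(\beta;S_N\mid V)=0$. Let $\beta_{-i}$ omit the $i$th coordinate. On the cube in the definition of regularity, the map $\beta\mapsto(\beta_{-i},g(\beta))$ is injective, and its Jacobian $|\partial_ig|$ is bounded away from zero. Given $Q$, the variable $g(\beta)$ lies in an interval of length $C\delta$. Hence
\[
\Ent(\beta_{-i}\mid V)=\Ent(\beta_{-i},g(\beta)\mid Q)-\Ent(g(\beta)\mid Q)\ge(p-1)\log\delta-C_B .
\]
Now (\ref{ent}) with $d=p-1$ and Lemma \ref{le:info} give (\ref{win}).

\emph{Conclusion.} For a general $B$, take disjoint regular or flat subsets $B_1,\dots,B_J$ of positive measure. We have $R_m^*(B)\ge\sum_jR_m^*(B_j)$, and the sum of $1/m$ over the window tends to $\log L$. Add the inequalities (\ref{win}), divide by $\log L$, and let $L\to\infty$. This gives $\limsup_mR_m^*(B)\ge(p-1)\sum_j|B_j|$. By the claim, $\sum_j|B_j|$ can be made arbitrarily close to $|B|$.
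\end{proof}

\section{Proofs for the example with a vanishing gradient}\label{ap:ex}

\begin{proof}[Proof of Lemma \ref{le:code}]
The $l$th term of $\psi$ is supported in $4^{-l}[3/4,9/4]$. These intervals are disjoint and contained in $[0,1]$. We have $\norm{\varphi_r}_{C^s}\le C2^{rh}\eta_r^{-s}$ and $a_l\le\delta_{r-1}^\sigma=2^{qr\sigma}\delta_r^\sigma$. The $C^s$ norm of the $l$th term is therefore at most $\alpha2^{Cr}\delta_r^{\sigma-s}$. This is summable, because $\sigma>s$ and $\log(1/\delta_r)$ grows quadratically. Thus $\psi\in C^s(\R)$ and $\norm\psi_{C^s}\le C\alpha$.

For small $\alpha$, the inequalities $0<\tH<1$, $\tH'>0$, $(\log\tH)''<0$ and $(\log(1-\tH))''<0$ hold on $[0,1]$, since they hold for $\Lambda$. Elsewhere $\tH=\Lambda$. The covariate $\tX$ is bounded, has a density, and its support contains a ball. This proves (M) and (U) for this population, and also that $g\in C^s$.

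Let $\beta\in\Theta$. On the $l$th ball, $|4^l\beta^\top\xi-\beta_i|\le\eta_r/2$. Hence $\psi(-\beta^\top\xi)=0$, and only the $l$th term contributes to $\psi(\beta^\top\xi)$. Since $\Lambda(t)+\Lambda(-t)=1$,
\[
g(\beta)=\tfrac12+\tfrac12\E\,\psi(\beta^\top\xi),\qquad\nabla g(\beta)=\tfrac12\E[\psi'(\beta^\top\xi)\xi].
\]
If $\beta\in K$, then $\varphi_r$ is identically $P_r(\beta_i)$ on $[\beta_i-\eta_r/2,\beta_i+\eta_r/2]$. It follows that
\[
\nabla g(\beta)=0,\qquad g(\beta)=\frac12+\frac\alpha2\sum_{l\ge1}a_lP_r(\beta_i).
\]
By (\ref{par}), $a_{l-1}/a_l\ge2^{rh+1}$, so $0\le a_lP_r\le(a_{l-1}-a_l)/2$. The terms after the $l$th therefore sum to a number in $[0,a_l/2]$. If the series for $\beta,b\in K$ first differ at $l$, then $|g(\beta)-g(b)|\ge\alpha a_l/4$. The last assertion follows from $a_{kr}=\delta_r^\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:upper}]
We take $m$ large. Put $t_n=\log n/\sqrt n$ and $w_m=2\log m/\sqrt m$. Let $K_m$ be the set of points of $\Theta$ within distance $w_m$ of $K$. Since $K$ is compact, $|K_m\setminus K|\to0$. Choose $L_m\to\infty$ with $L_m\le\log m$ and $L_m^2|K_m\setminus K|\to0$.

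Define $J$ by $\Delta_J<m^{-1/2}\le\Delta_{J-1}$, and let $r$ be the stage of word $J$. Then $r\asymp\sqrt{\log m}$, and
\begin{equation}\label{scales}
\delta_{r+1}=m^{-1/2+o(1)},\qquad\Delta_{J-2}\ge2^{r-1}m^{-1/2},\qquad\Delta_{J+1}\le2^{-r}m^{-1/2}.
\end{equation}
For $b\in[1,2)^p$, let $A_m(b)$ be the set of $i\le k$ such that words $J-1$, $J$ and $J+1$ of $b_i$ are all selected. This set depends only on $m$ and the offsets $u(b_i)$.

\emph{The estimator.} Let $b^\circ$ be a point nearest to $\hb$ in the compact set $\{b\in K:|\hg(b)-\bY|\le2t_n\}$. If this set is empty, or if $\norm{b^\circ-\hb}>L_m/\sqrt m$, put $\cb=\hb$. Otherwise project $\hb$, in the inner product given by $\Sigma(\hb)$, onto
\[
\{b:\ b_i=b_i^\circ\text{ for all }i\in A_m(b^\circ)\},
\]
and let $\cb$ be the point of $\Theta$ nearest to the projection. This affine space contains $b^\circ$, so in the latter case $\norm{\cb-\hb}\le C\norm{b^\circ-\hb}$.

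Consider the event
\[
G=\Bigl\{|\bY-g(\beta)|\le t_n,\quad\sup_\Theta|\hg-g|\le t_n,\quad\norm{\hb-\beta}\le w_m/2\Bigr\}.
\]
The functions $\hg$ and $g$ have a common deterministic Lipschitz constant. Hoeffding's inequality on a grid of mesh $1/n$, together with (\ref{tail}), gives $\mathbb P_\beta(G^c)=O(m^{-2})$ uniformly in $\beta$. Since $D$ is bounded, $G^c$ contributes $o(1)$ to the risk, uniformly in $\beta$.

\emph{The case $\beta\notin K$.} If $\beta\notin K_m$, then on $G$ every point of $K$ is farther than $w_m/2\ge L_m/\sqrt m$ from $\hb$. Thus $\cb=\hb$ on $G$. The risk is uniformly bounded on $\Theta\setminus K_m$, and tends to $p$ at each interior point outside $K$. On $K_m\setminus K$ the risk is at most $C(1+L_m^2)$, so its integral over that set tends to zero.

\emph{The case $\beta\in K$.} On $G$, the vector $\beta$ belongs to the set defining $b^\circ$. Therefore
\[
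\norm{b^\circ-\hb}\le\norm{\beta-\hb},\qquad\norm{b^\circ-\beta}\le w_m,\qquad|g(b^\circ)-g(\beta)|\le4t_n .
\]
In particular $\norm{\cb-\beta}\le C\norm{\hb-\beta}$ on $G$, and the projection step is used with probability tending to one.

Since $w_m<\eta_1$ eventually, $b^\circ$ and $\beta$ have the same offsets, and $A_m(b^\circ)=A_m(\beta)$. Since $\gamma>\sigma$, (\ref{scales}) gives $4t_n<\alpha\delta_{r+1}^\sigma/4$ eventually. By Lemma \ref{le:code}, for $i\in A_m(\beta)$ the words $J-1,J,J+1$ of $b_i^\circ$ and $\beta_i$ agree. Thus $b_i^\circ-\beta_i$ is within $\Delta_{J+1}$ of an integer multiple of $\Delta_{J-2}$. That multiple is zero, because $w_m+\Delta_{J+1}=o(\Delta_{J-2})$. We conclude that, on $G$,
\[
|b_i^\circ-\beta_i|\le2^{-r}m^{-1/2}=o(m^{-1/2})\qquad(i\in A_m(\beta)).
\]
Consequently $\sqrt m(\cb-\beta)$ equals, up to $o_{\mathbb P}(1)$, the $\Sigma(\beta)$-orthogonal projection of $\sqrt m(\hb-\beta)$ onto $\{v:v_i=0,\ i\in A_m(\beta)\}$. Along any subsequence on which $A_m(\beta)$ equals a fixed set $A$, the loss $2mD(\beta,\cb)$ converges in law to $\chi^2_{p-\#A}$. It is uniformly integrable by (\ref{tail}). There are finitely many possible sets $A$, so
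\[
R_m(\cb,\beta)-\{p-\#A_m(\beta)\}\to0,
\]
and the left side is bounded uniformly on $K$. If $h=q$, then $\#A_m(\beta)=k$, which gives the pointwise assertion.

Finally, for $\beta$ uniform on $\Theta$, each offset is uniform on $\{0,\dots,q-1\}$. At least $h-2$ offsets select any given three consecutive words. Hence, for every large $m$,
\[
\int_K\#A_m(\beta)\,d\beta\ge k(h-2)/q-k\varepsilon .
\]
Bounded convergence on $K$ and on $\Theta\setminus K_m$ completes the proof.
\end{proof}

\section{Proofs of auxiliary lemmas}\label{ap:aux}

\begin{proof}[Proof of Lemma \ref{le:mle}]
Under (M), the linear predictors $b^\top X$, $b\in\Theta$, lie in a fixed compact interval. On it, $(\log H)''$ and $(\log(1-H))''$ are continuous and negative. Also $\E XX^\top$ is positive definite. The Hessian of $b\mapsto D(\beta,b)$ is therefore jointly continuous and uniformly positive definite. At $b=\beta$ it equals $\Sigma(\beta)$, and the gradient vanishes. This proves the statements about $D$ and $\Sigma$.

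By Hoeffding's inequality, the smallest eigenvalue of $m^{-1}\sum_jX_jX_j^\top$ exceeds a positive constant outside an event of probability $Ce^{-cm}$. The average log-likelihood is then strongly concave on $\Theta$, so $\norm{\hb-\beta}$ is at most a constant times the norm of the average score at $\beta$. The scores are bounded and centered. A second application of Hoeffding's inequality gives (\ref{tail}), since only $t\le\sqrt{pm}$ matters. Asymptotic normality at interior points follows from a Taylor expansion of the score equation.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:smooth}]
By \cite[Theorem 1]{DKW}, $f=\tH'$ is bounded and locally Lipschitz, and $-f^2/(1-\tH)\le f'\le f^2/\tH$ almost everywhere. We use the chord estimate of \cite[Appendix F]{BC}: for $|t|\le R\norm x$, concavity gives
\[
\norm x\frac{f(t)}{\tH(t)}\le-\log\tH(-(R+1)\norm x),\qquad\norm x\frac{f(t)}{1-\tH(t)}\le-\log\bigl(1-\tH((R+1)\norm x)\bigr).
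\]
The product of the right sides bounds $\norm x^2|f'(t)|$. At $x=\tX$ it is integrable, by (U) and the Cauchy--Schwarz inequality. Moreover $\E\norm\tX<\infty$, because $-\log\tH(-t)$ grows at least linearly. Hence $\nabla g(\beta)=\E[f(\beta^\top\tX)\tX]$ exists and is Lipschitz on bounded sets.

The logistic and probit links extend to bounded holomorphic functions on the two sectors $|\arg(\pm z)|<\pi/8$. For each unit vector $v$, the function $t\mapsto g(tv)$ is thus holomorphic on $|\arg t|<\pi/8$. On $(0,\infty)$, either its derivative has countably many zeros or it is constant. In the latter case it equals $g(0)=1/2$, by continuity. Integration in polar coordinates shows that $\{\nabla g=0,\ g\ne1/2\}$ is a null set.
\end{proof}

\end{document}
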